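# Iteration Bounds for Maximizing the Soft Margin by Linear Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

LPBoost maximizes the soft margin by column generation. Warmuth, Glocer and Rätsch showed that it can need $N/2$ iterations on $N$ examples, and asked whether it can need $\Omega(N/\delta^2)$ iterations to reach accuracy $\delta$. We show that, under their assumption on the weak learner, the exponent of $1/\delta$ grows like $N/3$.

For every fixed $N\ge3$ we construct an oracle that forces $\Omega(\delta^{-N/3})$ iterations, for every LP solver and every nontrivial capping parameter. Six examples therefore suffice for $\Omega(1/\delta^2)$, and the conjectured bound follows. Conversely, if the linear programs have unique solutions or ties are broken lexicographically, then LPBoost stops after $\delta^{-(N+\ln N+4)/3}$ iterations, up to a factor polynomial in $\ln(1/\delta)$ and the bit length of the hypotheses. Both bounds extend to general cutting-plane and column generation methods with inexact oracles.

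## 1 Introduction

Margin bounds for voting classifiers [10] suggest that a boosting algorithm should seek a large margin on most of the examples. The soft margin turns this goal into a linear program, and LPBoost [3] solves it by column generation. In each iteration it optimizes over the hypotheses found so far and hands the dual solution to the weak learner. Viewed in the dual, this is the cutting-plane method of Kelley [5], with an oracle that need not return the deepest cut.

Warmuth, Glocer and Rätsch [12] showed that LPBoost can need $N/2$ iterations, while their regularized algorithm SoftBoost needs only $O(\ln(N)/\delta^2)$. They expected a lower bound of $\Omega(N/\delta)$ for LPBoost, and posed $\Omega(N/\delta^2)$ as the main open problem. Later algorithms match the guarantee of SoftBoost by regularizing the linear program or by combining it with Frank–Wolfe steps [13, 11, 8]. These results do not say what happens when the regularization is left out.

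The published bounds for unregularized methods are far apart. The standard upper bound for Kelley's method in dimension $n$ is of order $\delta^{-n}$ [7]. The classical lower bound is exponential in $n$, but only logarithmic in $1/\delta$ [9, Section 3.3.2]. Exponential lower bounds are also known for the related double oracle method on large games [14]. Klein and Young [6] prove a bound of order $\ln(N)/\delta^2$ for all algorithms of this type. Their argument counts the hypotheses in the output, so it cannot give more than $N$ iterations.

In this paper we determine the exponent of $1/\delta$ up to an additive $O(\ln N)$. It lies between
$$\frac N3\qquad\text{and}\qquad\frac{N+\ln N+4}{3}.$$
Thus regularization improves the dependence on $\delta$ as well as that on $N$. With seven examples, the worst case of LPBoost is already polynomially worse than that of SoftBoost.

The constant $1/3$ is not the one that a packing argument suggests. Packing gives $N/2$, which is nearly right if an adversary may break ties. The improvement comes from the fact that all iterates minimize the same linear objective. We show that short stretches of the run are then confined to subspaces of low dimension, where there is less room to pack.

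Section 2 fixes the setting. Section 3 describes LPBoost and proves the lower bound. Section 4 proves the upper bound for general cutting-plane methods, and Section 5 discusses what remains open.

## 2 Preliminaries

We use the setting of [12]. There are $N$ examples $(x_i,y_i)$ with labels $y_i\in\{\pm1\}$. A hypothesis $h$ with range $[-1,1]$ is identified with the vector $\mathbf u\in[-1,1]^N$ given by $u_i=y_ih(x_i)$. Its *edge* under a distribution $\mathbf d$ on the examples is $\mathbf d\cdot\mathbf u$.

For a capping parameter $\nu\in\{1,\dots,N\}$, let $\mathcal D_\nu$ be the set of distributions with all weights at most $1/\nu$. By duality, the best soft margin of a convex combination of $\mathbf u^1,\dots,\mathbf u^t$ is
$$\gamma_t^*=\min\{\gamma:\ \mathbf d\in\mathcal D_\nu,\ \ \mathbf d\cdot\mathbf u^m\le\gamma\ \text{ for }1\le m\le t\}.\tag{1}$$
The hard margin is the case $\nu=1$.

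**Assumption on the weak learner** Given any $\mathbf d\in\mathcal D_\nu$, the oracle returns some hypothesis with edge at least $g$. The goal is a soft margin of at least $g-\delta$. This is the standing assumption of [12]. It does not require a hypothesis of maximum edge, and our lower bound uses this freedom.

**Precision and ties** A hypothesis has *precision* $b$ if its entries are fractions with numerators and denominators of at most $b$ bits. A solver is *lexicographic* if it returns the lexicographically smallest optimal $\mathbf d$. When the solutions are unique, every solver is lexicographic.

We write $|\cdot|$ for the Euclidean norm. Unless stated otherwise, implied constants may depend on the dimension but on nothing else.

## 3 LPBoost

---
**Algorithm 1** LPBoost with accuracy $\delta$ and capping parameter $\nu$

1. **Initialize:** $\mathbf d^0$ is uniform and $\widehat\gamma_0=1$.
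2. **For** $t=1,2,\dots$
   - (a) Query the oracle at $\mathbf d^{t-1}$ to get $\mathbf u^t$. Let $\widehat\gamma_t=\min\{\widehat\gamma_{t-1},\mathbf d^{t-1}\cdot\mathbf u^t\}$.
   - (b) Let $(\mathbf d^t,\gamma_t^*)$ be an optimal solution of (1).
   - (c) Stop if $\gamma_t^*\ge\widehat\gamma_t-\delta$.
3. **Output:** a convex combination with soft margin $\gamma_t^*$.
---

**Theorem 1** *For every $N\ge3$ there is a $c_N>0$ with the following property. For all $\nu<N$ and $0<\delta\le c_N$, there is an oracle with guarantee $g=1/2$ and hypotheses of precision $O(\ln(1/\delta))$ such that*
$$\gamma_t^*\le g-2\delta\qquad\text{for all }t\le c_N\,\delta^{-N/3}.$$
*This holds whichever optimal solutions the LP solver returns.*

The construction is recursive. A nearly horizontal constraint acts as a floor, and its slight tilt decides where the next solutions lie. Raising the floor by about $\delta$ lets us choose a new tilt, so we can send the algorithm to about $1/\delta$ places of our choice. At each place we run a small copy of the construction in one dimension less. The use of small tilts to steer a linear program is familiar from deformed products [1].

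### 3.1 A game with affine functions

For integers $k\ge0$ and $K\ge1$, the game $G(k,K)$ starts with the function
$$F(\xi)=\max\Big\{K\xi_1,\dots,K\xi_k,\ -K\sum_i\xi_i\Big\},\qquad\xi\in\mathbb R^k.$$
We call these $k+1$ affine functions the *initial pieces*. They sum to zero, so $F\ge0$. In each round the solver names a minimizer $\xi$ of $F$. The adversary answers with an affine function $f$ satisfying $f(\xi)\ge F(\xi)+1$, and $F$ is replaced by $\max\{F,f\}$.

For $C\ge2$, a strategy of the adversary is *$C$-bounded* if the initial pieces and all answers satisfy $|f(\xi)|\le CK(1+|\xi|)$. In that case $\min F\le F(0)\le CK$. The initial pieces then confine every minimizer to the ball of radius $\rho=k^{3/2}C$.

The first lemma runs a strategy on a floor.

**Lemma 1** *Fix a $C$-bounded strategy that lasts $T$ rounds in $G(k,K)$. Let $\beta\in\mathbb R$, $0<\epsilon\le1$, and*
$$Q=\{(\xi,\omega):\ |\xi|\le\rho,\ -2\le\omega\le CK\}.$$
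*Let $F$ be a maximum of affine functions of $(\xi,\omega)$, which a solver minimizes over a domain containing $Q$. Suppose that one of these functions is the* floor *$\beta+\epsilon\omega$, and that on $Q$ all the others are at most*
$$\max\{\beta+\epsilon\omega,\ \beta-2-\omega\}.$$
*Then for at least $T$ rounds the adversary can add to $F$ a* wall *$\beta+f(\xi)-\omega$ whose value at the solver's point is at least $1+\max\{\beta,\min F\}$. Here $f$ is an initial piece or an answer of the strategy. Throughout, $\min F\le\beta+\epsilon CK$.*

*Proof.* Let $\Phi$ be the maximum of the functions $f$ whose walls have been added, with $\Phi=-\infty$ at first. Put $\epsilon'=\epsilon/(1+\epsilon)$. Suppose that $|\xi|\le\rho$ and $\max\{\Phi(\xi),-2\}\le\phi\le CK$. At $\omega=\phi/(1+\epsilon)$ we have $\phi-\omega=\epsilon\omega$, so no function exceeds the floor. Hence
$$\min F\le\beta+\epsilon'\phi.\tag{2}$$

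We first add the walls of the initial pieces. While one of them is missing, there is a $\xi$ with $|\xi|\le2k^{3/2}\le\rho$ at which all the other pieces equal $-2K$. Then (2) gives $\min F\le\beta-2\epsilon'$. Because of the floor, the solver's point has $\omega\le-2/(1+\epsilon)\le-1$. Some initial piece is nonnegative at this point, so its wall has value at least $\beta+1$. This wall is necessarily new, and we add it.

Once all the initial pieces are present, we have $0\le\min\Phi\le CK$, and the minimizers of $\Phi$ lie in the ball of radius $\rho$. Moreover,
$$F(\xi,\omega)\ge\beta+\max\{\Phi(\xi)-\omega,\ \epsilon\omega\}\ge\beta+\epsilon'\Phi(\xi),$$
where the second inequality is strict unless $\Phi(\xi)-\omega=\epsilon\omega$. Comparing with (2), we see that at every minimizer of $F$ the point $\xi$ minimizes $\Phi$, and $F=\beta+\Phi(\xi)-\omega\ge\beta$. We give $\xi$ to the strategy and add the wall of its answer. This wall exceeds $F$ by at least $1$ at the solver's point. The last claim follows from (2). $\square$

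**Lemma 2** *For every $k\ge0$ there is an integer $C$ such that, for all $K$, some $C$-bounded strategy lasts $\Omega(K^{(k+2)/3})$ rounds in $G(k,K)$. Its coefficients are rational with $O(\ln 2K)$ bits.*

*Proof.* For $k=0$, play the constants $1,\dots,K$. Assume the claim for $k$, with constants $C$ and $\rho$. We play $G(k+1,K)$ in the variables $(X,w)\in\mathbb R^k\times\mathbb R$. Let
$$m=\lfloor K^{1/(k+2)}\rfloor,\qquad K'=m^k.$$

There are $m^{k+2}\le K$ phases, one for each pair
$$(h_j,c_j)\in\{1,\dots,m^2\}\times\{1,\dots,m\}^k,$$
listed so that $h_j$ is nondecreasing. Phase $j$ uses the level $\beta_j=L+3j$ and the coordinates
$$\xi_j=A(mX-c_j),\qquad \omega_j=Kw+3j-K'\big(Ah_j+|AmX|^2-|\xi_j|^2\big).$$
The quadratic terms cancel, so this is an invertible affine change of variables. The integers $A$ and $L$ and the tilt $\epsilon$ are chosen below.

In phase $j$ we play the floor $\beta_j+\epsilon\omega_j$, and then apply Lemma 1 to the strategy for $G(k,K')$. Let $Q_j$ be the set $Q$ of that lemma in the coordinates $(\xi_j,\omega_j)$. We must check the hypothesis of the lemma and show that the floor is a legal move.

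*Earlier walls.* Consider a wall from a phase $i<j$ at a point of $Q_j$, and put $r=|\xi_i|$. Then
$$\big(\beta_i+f(\xi_i)-\omega_i\big)-(\beta_j-\omega_j)\le K'\big(A(h_i-h_j)+\rho^2-r^2+C(1+r)\big).$$
Either $h_i\le h_j-1$, or else $h_i=h_j$ and $r\ge A-\rho$. For a large enough constant $A$, the right side is at most $-2$ in both cases, as Lemma 1 requires.

*Initial pieces.* Since $K'm^2\le K$ and $j\le K$, all the sets $Q_j$ lie in a ball of constant radius in the coordinates $(X,w)$. Choose $L=O(K)$ so that $L\ge0$ and the initial pieces of $G(k+1,K)$ are at most $L$ on this ball.

*Floors.* For every $\epsilon\le1$, all floors and walls have coefficients $O(K)$. So the new strategy is $C'$-bounded for a constant $C'$ that does not depend on $\epsilon$. Consequently one ball $U$ of constant radius contains all minimizers and all the $Q_j$. On $U$ we have $|\omega_j|=O(K)$. Choose $\epsilon$ to be the reciprocal of an integer of size $O(K)$, such that $\epsilon|\omega_j|\le1$ on $U$ for all $j$.

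Floor $j$ is now within $1$ of $L+3j$ on $U$. It therefore dominates the initial pieces and all earlier floors on $Q_j$. When phase $j$ begins, $\min F\le L+3j-2$. This is clear for $j=1$, and follows from Lemma 1 for later phases. Hence floor $j$ is a legal move.

The total number of rounds is
$$m^{k+2}\cdot\Omega\big(m^{k(k+2)/3}\big)=\Omega\big(K^{(k+3)/3}\big).$$
Each new coefficient is obtained by a bounded number of arithmetic operations on old coefficients and integers of size $O(K)$. This gives the bound on the number of bits. $\square$

### 3.2 From the game to boosting

*Proof of Theorem 1.* By rounding $\delta$ up, we may assume that it is a power of two. Let $k=N-2$, and take $C$ and $\rho$ from Lemma 2.

Since $\nu<N$, the uniform distribution is interior to $\mathcal D_\nu$ within the hyperplane $\sum_id_i=1$. Fix rational affine coordinates $(\xi,w)$ on this hyperplane, independent of $\delta$, such that the uniform distribution is $(0,2C)$ and $\mathcal D_\nu$ contains $\{|\xi|\le\rho,\ -2\le w\le C\}$. Put
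$$K=\lfloor c/\delta\rfloor,\qquad\omega=Kw,\qquad\beta=-1,\qquad\epsilon=\frac1{2CK}.$$

To an affine function $\varphi$ on the hyperplane we associate the vector $\mathbf u$ with
$$\mathbf d\cdot\mathbf u=\tfrac12+4\delta\,\varphi(\mathbf d).\tag{3}$$
The floor and the walls of Lemma 1 are $O(K)$ at the vertices of the simplex. For a small constant $c$ they therefore give vectors in $[-1,1]^N$, of precision $O(\ln(1/\delta))$. Solving (1) is the same as minimizing $F$ over $\mathcal D_\nu$.

The oracle first returns the floor. It vanishes at the uniform distribution, so its edge is $1/2$. The oracle then returns the walls of Lemma 1. Each has value at least $1+\beta=0$ at the current distribution, so its edge is at least $1/2$. On any other query the oracle returns $\frac12\mathbf 1$.

The walls last for $\Omega(K^{N/3})$ iterations. During this time $\min F\le-1/2$, which means that $\gamma_t^*\le g-2\delta$. $\square$

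Running copies of this construction in turn gives a bound that is uniform in $N$ and $\delta$. The case $s=2$ is the bound asked for in [12].

**Corollary 1** *For every integer $s\ge2$ there is a $c>0$, depending only on $s$, such that for all $N\ge6s$ and $\delta\le c$, hard margin LPBoost can need $cN/\delta^s$ iterations with any solver.*

*Proof.* Form $q=\lfloor N/(6s)\rfloor$ groups of $3s$ examples. The remaining examples, at least half of all, form group $0$. We measure edges on the scale $\varphi$ of (3).

In phase $j=1,\dots,q$, run the above construction on group $j$ with $\beta=\beta_j=-1+(j-1)/(2q)$. Take $\epsilon$ so small that the floor is within $1/(8q)$ of $\beta_j$ on the simplex of that group. The value of the LP for this group alone then also stays within $1/(8q)$ of $\beta_j$. Extend each hypothesis of phase $j$ by $u_i=1$ on the groups before $j$, and by the level $\beta_j+1/(4q)$ on the groups after $j$.

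On group $j$, the hypotheses of earlier phases have level at most $\beta_j-1/(4q)$, so they are inactive. An optimal mixture of the hypotheses of phase $j$ has margin strictly above the LP value on every example outside group $j$. Hence every optimal distribution is supported on group $j$ and is optimal for the LP of that group.

The floor of phase $1$ has edge at least $1/2$ because of group $0$, and each later floor has edge $1$. The walls have edge at least $1/2$ because $\beta_j\ge-1$. The LP value never exceeds level $-1/2$, and each phase lasts $\Omega(\delta^{-s})$ iterations. $\square$

## 4 Iteration bounds for LPBoost

**Theorem 2** *With a lexicographic solver and hypotheses of precision $b$, LPBoost stops after at most*
$$C_N\big(b+\ln(2/\delta)\big)^{C_N}\,\delta^{-(N+\ln N+4)/3}$$
*iterations, for every oracle, every $\nu$ and every $0<\delta<1$. Here $C_N$ depends only on $N$.*

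We prove this for a general cutting-plane method. Let $P$ be a polytope in the unit ball of $\mathbb R^n$, and let $z$ be a linear objective. A *run of depth $\delta$* consists of points $x_1,\dots,x_T$ and affine *cuts* $\ell_1,\dots,\ell_T$ such that

- $x_t$ minimizes $z$ over $\{x\in P:\ \ell_r(x)\le0\text{ for all }r<t\}$;
- $\ell_t(x_t)\ge\delta$, $\ |\nabla\ell_t|\le1$, and $|\ell_t|\le1$ on $P$.

Write $z_t=z(x_t)$.

**Theorem 3** *Let $\delta\le1/2$, and suppose that a run of depth $\delta$ satisfies $2^{-B}\le z_t-z_s\le1$ for all $s<t$. Then*
$$T\lesssim\delta^{-(n+\ln n+4)/3},$$
*where $\lesssim$ hides a factor $C_n(B+\ln(2/\delta))^{C_n}$.*

After rescaling, the game $G(n-1,K)$ is a run of depth $\Omega(1/K)$ on an epigraph. So Lemma 2 gives a lower bound of $\Omega(\delta^{-(n+1)/3})$ in this general setting.

*Proof of Theorem 2 from Theorem 3.* Use the $N$ variables $(\gamma,d_1,\dots,d_{N-1})$. Let $P$ be given by $\mathbf d\in\mathcal D_\nu$ and $\mathbf d\cdot\mathbf u^1\le\gamma\le1$. If LPBoost does not stop in iteration $t\ge2$, then
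$$\mathbf d^{t-1}\cdot\mathbf u^t\ge\widehat\gamma_t>\gamma_t^*+\delta\ge\gamma_{t-1}^*+\delta.$$
So the cut $\mathbf d\cdot\mathbf u^t-\gamma\le0$ is violated by at least $\delta$ at the previous solution.

By Cramer's rule, the vertices of all the polytopes that occur have denominators $2^{O(b)}$. Thus there is an $\eta=2^{-O(b)}\le1/4$ such that unequal vertex coordinates differ by at least $4\eta$. The objective $z=\gamma+\sum_{i<N}\eta^id_i$ orders these vertices lexicographically, and separates distinct vertices by at least $\eta^N$. After scaling by constants, Theorem 3 applies with $B=O(b)$. $\square$

### 4.1 Two geometric lemmas

The first lemma turns a bound on later points into a bound on nearby earlier points. Its proof uses bases of maximal determinant, as in the construction of barycentric spanners [2].

**Lemma 3** *Let $p_1,\dots,p_q$ lie in the unit ball of $\mathbb R^m$, and let $0<\epsilon\le1$. The indices can be split into $O(\ln(2/\epsilon))$ intervals, called* blocks, *such that each block $I$ has an invertible matrix $H$ with the following properties.*

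1. *$\|H^{-1}(p_s-p_q)\|_\infty\le2$ for all $s\in I$.*
2. *If $s\in I$ and a vector $c$ satisfies $|c\cdot(p_t-p_s)|\le R$ for all $t\ge s$, then $\|H^\top c\|_\infty\le\max\{2R,\epsilon|c|\}$.*

*Proof.* Let $V_s$ be the largest absolute determinant of $m$ vectors from
$$\{p_t-p_q:t\ge s\}\cup\{\epsilon e_1,\dots,\epsilon e_m\}.$$
The sequence $V_s$ is nonincreasing and lies in $[\epsilon^m,2^m]$. The blocks are the sets on which $\lfloor\log_2V_s\rfloor$ is constant. Let the columns of $H$ attain $V_{\max I}$. The first property follows from Cramer's rule, and the second from the form of the columns. $\square$

The second lemma is a packing estimate. It rounds the sum of a point and a normal vector, a device that goes back to Dudley [4].

**Lemma 4** *Let $S$ be a finite set of indices, and let $\delta/2\le r\le R$. For $s\in S$, let $p_s$ lie in the unit ball of $\mathbb R^m$ and let $|c_s|=O(1)$. Suppose that $|c_s\cdot(p_t-p_s)|=O(R)$ for all $s<t$ in $S$. Then some $S'\subseteq S$ satisfies*
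$$|S|\lesssim(R/r)^{m/2+1}|S'|\qquad\text{and}\qquad c_s\cdot(p_s-p_t)\le r\ \text{ for all }s,t\in S'.$$

*Proof.* Apply Lemma 3 with $\epsilon=\delta$ and keep the largest block. Replace $p_s$ by $H^{-1}(p_s-p_q)$ and $c_s$ by $H^\top c_s$. This preserves the products $c_s\cdot(p_s-p_t)$, and now $|p_s|=O(1)$ and $|c_s|=O(R)$.

Let $\theta=r/R$. Round $p_s+c_s/R$ to a grid point $y_s$ at distance at most $\sqrt\theta$. There are $O(\theta^{-m/2})$ possible grid points. Also sort the bounded numbers $|y_s-p_s|^2$ into $O(1/\theta)$ intervals of length $\theta$. Let $S'$ be a largest class with a common grid point $y$ and a common interval.

For $s,t\in S'$, put $e=p_t-p_s$ and $\xi=y-p_s-c_s/R$. Then
$$\theta\ \ge\ |y-p_t|^2-|y-p_s|^2\ =\ -\frac{2c_s\cdot e}{R}+|e-\xi|^2-|\xi|^2\ \ge\ -\frac{2c_s\cdot e}{R}-\theta.$$
Hence $-c_s\cdot e\le r$. $\square$

### 4.2 Dividing the run into windows

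We now begin the proof of Theorem 3. Write the constraints of $P$ as $\ell_r\le0$, with indices $r\le0$. By LP duality and Carathéodory's theorem, each time $t$ has a set $J_t$ of at most $n$ indices $r<t$ and multipliers $\lambda_{t,r}>0$ such that
$$z(x)-z_t=-\sum_{r\in J_t}\lambda_{t,r}\,\ell_r(x)\ \text{ for all }x,\qquad \ell_r(x_t)=0\ \text{ for }r\in J_t.\tag{4}$$

We construct nested families $\mathcal W_1,\mathcal W_2,\dots$ of disjoint time intervals, called *windows*, and a shrinking set of *retained* times. Initially all times are retained, and $\mathcal W_1$ consists of the single window $\{1,\dots,T\}$. Let $M=64n^2$. Stage $i$ has three steps.

1. For a retained time $t$ in a window $W\in\mathcal W_i$, let
$$D_i(t)=\max_{1\le r\le\max W}\ell_r(x_t)\in[\delta,1].$$
This is the depth to which $x_t$ has been cut off by the end of its window. Choose $v_i\in\{\delta,2\delta,4\delta,\dots\}$ to maximize the number of retained times with $v_i\le D_i(t)<2v_i$. Retain only those times.

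2. The first retained time of a window is its *anchor*. If at least half of the retained times are anchors, stop. Otherwise remove the anchors from the retained set.

3. In each window with an anchor $a$, group all times $t>a$, retained or not, by the power of two $Z$ with $Z\le z_t-z_a<2Z$. Cut each group into at most $Mv_i/\delta$ intervals on which $z$ varies by at most
$$\zeta=\frac{Z\delta}{Mv_i}.$$
Split each interval into blocks by Lemma 3 with $\epsilon=\delta/(8n)$. These blocks form $\mathcal W_{i+1}$.

The windows are nested, so $v_1\ge v_2\ge\cdots$. Since $Z$ takes at most $B+1$ values,
$$|\mathcal W_{i+1}|\lesssim(v_i/\delta)\,|\mathcal W_i|.\tag{5}$$

The purpose of the blocks is to ensure that recent cuts have small multipliers:
$$\text{if }r\in J_t\text{ and }r,t\text{ lie in the same window of }\mathcal W_{i+1},\text{ then }\ \lambda_{t,r}\le\frac{8n\zeta}{\delta}.\tag{6}$$
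To see this, note that (4) gives $|\ell_r(x_s)|\le\zeta/\lambda_{t,r}$ for all $s\ge t$ in the interval that was split. Lemma 3 then yields
$$\delta\le\ell_r(x_r)-\ell_r(x_t)\le4n\max\Big\{\frac{2\zeta}{\lambda_{t,r}},\ \frac{\delta}{8n}\Big\},$$
which implies (6).

The next lemma is the main step. It says that each stage makes the windows thin in one further direction.

**Lemma 5** *Let $W\in\mathcal W_j$ and $1\le k<j$. Then $k\le n$, and there is an affine subspace of dimension $n-k$ from which every $x_s$ with $s\in W$ has distance at most*
$$4\prod_{i=k}^{j-1}\frac{\delta}{Mv_i}.$$

*Proof.* Let $W_1\supseteq\dots\supseteq W_j=W$ be the windows containing $W$. Let $a_i$ be the anchor of $W_i$, and let $Z_i$ and $\zeta_i$ be the numbers used to form $W_{i+1}$. Then $Z_{i+1}\le\zeta_i\le Z_i$.

Put $t=\min W$. Divide $J_t$ by age into classes $G_1,\dots,G_k$, with dividing points $\min W_2,\dots,\min W_k$. That is, for $2\le i\le k$, an index $r$ belongs to $G_i\cup\dots\cup G_k$ exactly when $r\ge\min W_i$. Define
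$$\psi_h=-\sum_{r\in G_h}\lambda_{t,r}\ell_r,\qquad A_{hi}=\psi_h(x_{a_i})\qquad(1\le h,i\le k).$$
The functions $\psi_h$ vanish at $x_t$ and sum to $z-z_t$. Column $i$ of the matrix $A$ has three properties.

- Its sum is $z_{a_i}-z_t\le-Z_i$.
- If $h<i$, the cuts in $G_h$ precede $a_i$, so $A_{hi}\ge0$.
- If $h>i$, every $r\in G_h$ lies in $W_{i+1}$. By (6), $\lambda_{t,r}\le8nZ_i/(Mv_i)$. Also $\ell_r(x_{a_i})\le D_i(a_i)<2v_i$. So the negative parts of these entries sum to at most $16n^2Z_i/M=Z_i/4$.

Together these give
$$-A_{ii}\ \ge\ Z_i+\sum_{h\ne i}A_{hi}\ \ge\ \frac{Z_i}2+\sum_{h\ne i}|A_{hi}|.$$
Thus $A$ is diagonally dominant by columns, and $\|Ac\|_1\ge Z_k\|c\|_1/2$ for every $c$. In particular $A$ is invertible, so the gradients of the $\psi_h$ are linearly independent. Hence $k\le n$, and the common zero set $E$ of the $\psi_h$ has dimension $n-k$.

Let $s\in W$. The numbers $\psi_h(x_s)$ are nonnegative and sum to at most $\zeta_{j-1}$. So the solution of $Ac=(\psi_h(x_s))_h$ has $\|c\|_1\le2\zeta_{j-1}/Z_k$. The point
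$$x_s-\sum_ic_i(x_{a_i}-x_t)$$
lies in $E$, and is within $4\zeta_{j-1}/Z_k$ of $x_s$. The inequalities $Z_{i+1}\le\zeta_i=Z_i\delta/(Mv_i)$ give the stated bound. $\square$

By Lemma 5, the construction stops at some stage $p\le n+1$. Let $S$ be the set retained at that point. Each stage loses a logarithmic factor, so $T\lesssim|S|$.

### 4.3 Counting the iterations twice

Put $v_0=1$ and $v_{p+1}=\delta$. Write $v_i=\delta^{1-\alpha_i}$, so that
$$1=\alpha_0\ge\alpha_1\ge\dots\ge\alpha_{p+1}=0,$$
and let $\sigma=\alpha_1+\dots+\alpha_p$. We give one bound that is good when $\sigma$ is small, and another that is good when $\sigma$ is large.

**The first count** At least half of the times in $S$ are anchors. By (5),
$$T\lesssim|\mathcal W_p|\lesssim\delta^{-\sigma}.\tag{7}$$

**The second count** For $0\le i\le p$, let $k(i)$ be the largest $k\in\{1,\dots,i-1\}$ with $\alpha_k+\dots+\alpha_{i-1}\ge1$. If there is none, let $k(i)=0$. By Lemma 5, the points of a window of $\mathcal W_i$ are within $4\delta/M$ of an affine subspace of dimension $n-k(i)$. Here we set $\mathcal W_0=\mathcal W_1$.

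Let $\mathcal W_{p+1}$ consist of singletons. For $s\in S$ and $1\le h\le p$, let $\ell_{s,h}$ be a cut attaining $D_h(s)$, and let $\ell_{s,p+1}=\ell_s$. For $s<t$ in $S$, define
$$\Delta_h(s,t)=\ell_{s,h}(x_s)-\ell_{s,h}(x_t).$$
If $s$ and $t$ lie in different windows of $\mathcal W_h$, then $\ell_{s,h}(x_t)\le0$. If they lie in the same window, then $\ell_{s,h}(x_t)\le D_h(t)<2v_h$. Therefore
$$\Delta_h(s,t)\ge\begin{cases}\ \ v_h&\text{if the windows differ,}\\-v_h&\text{always.}\end{cases}\tag{8}$$

We construct sets $S=S_0\supseteq S_1\supseteq\dots\supseteq S_{p+1}$ with two properties:

- $S_i$ lies in a single window of $\mathcal W_i$;
- $|\Delta_h(s,t)|\le(n+2)v_i$ for all $h>i$ and all $s<t$ in $S_i$.

Both hold for $i=0$. Given $S_i$, put $c_s=\sum_{h>i}\nabla\ell_{s,h}$. Then $|c_s|\le n+2$ and
$$c_s\cdot(x_s-x_t)=\sum_{h>i}\Delta_h(s,t)=O(v_i).$$
Project the $x_s$ and $c_s$ orthogonally onto the linear space parallel to the subspace for this window. This changes each product by at most $(n+2)\cdot8\delta/M<\delta/2$. Apply Lemma 4 with $R=v_i$ and $r=v_{i+1}/2$. We obtain a set $S_{i+1}$ with
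$$|S_i|\lesssim\Big(\frac{v_i}{v_{i+1}}\Big)^{(n-k(i))/2+1}|S_{i+1}|,\qquad\sum_{h>i}\Delta_h(s,t)<v_{i+1}\ \text{ for }s<t\text{ in }S_{i+1}.$$

If $s$ and $t$ were in different windows of $\mathcal W_{i+1}$, they would be in different windows at every later level. By (8), the sum would then be at least $v_{i+1}$. So $S_{i+1}$ lies in one window. The sum has at most $n+2$ terms, each at least $-v_{i+1}$, so each term is at most $(n+2)v_{i+1}$. This completes the induction.

The set $S_{p+1}$ has one element. Multiplying the inequalities gives $T\lesssim\delta^{-\tau}$, where
$$2\tau=n+2-\sum_{i=0}^p(\alpha_i-\alpha_{i+1})\,k(i).$$

It remains to compare this sum with $\sum_{i=0}^p(\alpha_i-\alpha_{i+1})\,i=\sigma$. By the maximality of $k(i)$, we have $\alpha_{k(i)+1}+\dots+\alpha_{i-1}<1$, and each term is at least $\alpha_i$. Since also $i\le n+1$,
$$i-k(i)\le1+\min\{n,1/\alpha_i\}.$$
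The right side is nonincreasing in $\alpha_i$, so
$$\sum_{i=0}^p(\alpha_i-\alpha_{i+1})\big(i-k(i)\big)\le\int_0^1\big(1+\min\{n,1/\alpha\}\big)\,d\alpha=2+\ln n.$$
Hence
$$T^2\lesssim\delta^{-(n+\ln n+4-\sigma)}.\tag{9}$$
Multiplying (7) and (9) proves Theorem 3. $\square$

### 4.4 The role of ties

Without any condition on ties or precision, a standard volume argument gives $O(\delta^{-N/2})$ iterations. If LPBoost has not stopped after iteration $T$, then for $t\le s\le T$,
$$\mathbf d^{t-1}\cdot\mathbf u^t\ge\widehat\gamma_T>\gamma_T^*+\delta\ge\mathbf d^s\cdot\mathbf u^t+\delta.$$
So within the hyperplane $\sum_id_i=1$, the unit ball around $\mathbf d^{t-1}$ has a cap of height $\delta/\sqrt N$ that misses the unit balls around all later iterates. These caps are disjoint, and each has volume $\Omega(\delta^{N/2})$.

An adversarial solver comes close to this bound. Let $\nu=1$ and $g=1/2$, and start with $\mathbf u^1=(g-2\delta,\dots,g-2\delta,1)$. The whole face $d_N=0$ is then optimal. In this face take $\Omega(1/\delta)$ concentric spheres whose radii are of constant order and $16\delta$ apart. On each take a maximal $4\sqrt\delta$-separated set. This gives $\Omega(\delta^{-(N-1)/2})$ points.

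The solver visits these points from the outside in. At a point $\mathbf p$ with outer unit normal $\mathbf n$, the oracle returns the hypothesis with edge $g+\mathbf n\cdot(\mathbf d-\mathbf p)/4$. This edge is at most $g-2\delta$ at all later points, so they remain optimal. Thus Theorem 2 needs some condition on ties.

## 5 Conclusion

Under the weak learning assumption of [12], LPBoost can need $\delta^{-N/3}$ iterations with any solver. With lexicographic ties and hypotheses of polylogarithmic precision, it never needs more than $\delta^{-N/3-O(\ln N)}$. SoftBoost handles the same oracles in $O(\ln(N)/\delta^2)$ iterations. The relative entropy therefore replaces an exponent that grows linearly in $N$ by the constant $2$.

Three limitations remain. First, our exponents differ by $(\ln N+4)/3$. The logarithm enters because a direction must shrink for several stages before the second count can ignore it, and we do not know whether this loss is necessary. Second, the upper bound depends polynomially on the precision. For unlimited precision we only place the exponent between $N/3$ and $N/2$. Third, the lower bound uses an oracle that meets its guarantee without maximizing the edge, whereas the $N/2$ example of [12] uses maximum edges. Our upper bound covers both kinds of oracle, but we do not claim that it is sharp for the second kind.
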